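\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\R}{\mathbf{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\dw}{\frac{\rmd\omega}{4\pi}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\heading}[1]{\par\medskip\noindent\textit{#1.}\par\noindent}
\newcommand{\finish}{\par\noindent\textit{Q.E.D.}\par\medskip}

\begin{document}

\title{A Short Derivation of the Risk Difference \\
of Bayesian Spectral Densities in the ARMA Model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The spectral density of a Gaussian ARMA process can be estimated by its
posterior mean. Tanaka and Komaki showed that, under the Kullback-Leibler loss,
a superharmonic prior improves on the Jeffreys prior at the second order.
We give a short proof of their theorem and of their formula for the risk
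difference, with the same remainder $O(n^{-5/2})$. The proof rests on
integration by parts in the posterior distribution. It uses no expansion of the
posterior density, no maximum likelihood estimator and no connection
coefficients. Improper priors are allowed, and all remainders are bounded in
expectation.
\end{abstract}

\maketitle

\section{Introduction}

In Bayesian prediction one averages the model over the posterior distribution.
For a known proper prior, this rule has the smallest average Kullback-Leibler
risk~\cite{Ait}. Without prior knowledge the customary choice is the Jeffreys
prior, but it can often be improved. For i.i.d.\ observations,
Komaki~\cite{K06} proved that multiplying it by a positive superharmonic
function lowers the risk asymptotically; see also Hartigan~\cite{H98} for the
underlying expansion. Tanaka and Komaki~\cite{TK} obtained the same conclusion
for the spectral density of an ARMA process.

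The proof in~\cite{TK} expands the posterior around the maximum likelihood
estimator, computes the bias of that estimator and the third-order moments of
the log likelihood, and expands the loss to the fourth order. Connection
coefficients and a skewness tensor appear along the way and cancel at the end.
Oda and Komaki~\cite{OK} take the same route for complex-valued processes.
In this paper we give a proof in which these quantities never appear. The only
moment of the log likelihood that enters the calculation is the Fisher
information.

\subsection{General setting}

We observe $X=(x_1,\dots,x_n)'$ from a stationary Gaussian process with mean
zero and spectral density
\[
 S(\omega|\theta)=\sigma^2\left|\frac{b(e^{i\omega})}{a(e^{i\omega})}\right|^2,
 \qquad \theta\in\Theta\subseteq\R^k .
\]
Here $\sigma>0$, and $a,b$ are real polynomials of degrees at most $p,q$, with
$a(0)=b(0)=1$ and no zeros in the closed unit disc. All three depend on
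$\theta$. The usual factor $1/2\pi$ affects nothing below and is left out.
A subscript $0$ marks values at the true parameter $\theta_0$. The loss of an
estimator $\hat S$ is the divergence used in~\cite{K99,TK},
\begin{equation}
 D(S_0\|\hat S)=\int_{-\pi}^{\pi}\dw
 \left\{\frac{S_0}{\hat S}-1-\log\frac{S_0}{\hat S}\right\}. \label{eq:loss}
\end{equation}

\subsection{Bayesian framework}

For a prior density $f$, proper or not, the Bayesian spectral density and its
risk are
\[
 S_f(\omega):=\int S(\omega|\theta)f(\theta|X)\,\rmd\theta,\qquad
 R(f):=E_{\theta_0}[D(S_0\|S_f)].
\]

\subsection{Choice of a noninformative prior}

The Fisher metric, the Jeffreys prior and the Laplace-Beltrami operator are
\[
 g_{ij}:=\int\dw\,\frac{\partial_iS\,\partial_jS}{S^2},\qquad
 \pi_J:=\sqrt{\det(g_{ij})},\qquad
 \Delta\phi:=\frac1{\pi_J}\partial_i(\pi_Jg^{ij}\partial_j\phi),
\]
where $\partial_i=\partial/\partial\theta^i$, $(g^{ij})$ is the inverse of
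$(g_{ij})$, and repeated indices are summed. We write
$\nabla\phi\cdot\nabla\psi:=g^{ij}\partial_i\phi\,\partial_j\psi$.
For $f=h\pi_J$, the formula of Tanaka and Komaki is
\begin{equation}
 R(\pi_J)-R(f)=\frac1{n^2}\left\{\frac12|\nabla\log h|^2-\frac{\Delta h}{h}\right\}
 +O(n^{-5/2}). \label{eq:main}
\end{equation}
It favours the priors with $\Delta h\le0$.

\subsection{Construction}

Section II gives the assumptions and three routine bounds. In Section III we add
to a function $\phi(\theta)$ a term of posterior mean zero that makes it almost
constant. One identity for the corrected function then controls both posterior
means and posterior covariances. Section IV computes the risk difference, and
Section V states the theorem. The appendices treat Toeplitz matrices and the
tails of the posterior.

Several ingredients are borrowed. Integration by parts in a posterior
distribution was used to derive expansions by Woodroofe~\cite{Wo} and
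Weng~\cite{We}. Our correction is a zero-variance control variate in the sense
of~\cite{AC,MSI}, and it is close to the classical one-step estimator. It is
built from the generator of the posterior Langevin diffusion, which is also the
starting point of Yano's second-order theory~\cite{Ya}. Formulas for the bias of
a posterior mean, such as Lemma 5(c), are known~\cite{H65,SMK,Ya}. Lemma 2 is a
bound of Ibragimov-Has'minskii type~\cite{IH}, and Appendix B uses a
regularization from Hannan's consistency proof~\cite{Ha}. Our contribution is the
argument of Sections III and IV, which obtains Eq.~(\ref{eq:main}) from the
identity (\ref{eq:key}). No result of the papers just cited is assumed.

\section{Preliminary}

\subsection{Notation and assumption}

Let $p_n(X|\theta)$ be the exact Gaussian likelihood, $\Sigma_n(\theta)$ the
covariance matrix, and $l(\theta):=\log p_n(X|\theta)$. We put
$E:=E_{\theta_0}$ and $t:=\theta-\theta_0$. Throughout, $n$ is large.

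The regularity conditions are not listed in~\cite{TK}. We use the following.
\begin{itemize}
\item[(A1)] The point $\theta_0$ is interior to $\Theta$, the map
$\theta\mapsto(a,b,\sigma)$ is smooth near $\theta_0$, and $(g_{ij}(\theta_0))$
is positive definite. If $\sigma\to\sigma_0$ and $ab_0-a_0b\to0$, then
$\theta\to\theta_0$.
\item[(A2)] The function $h=f/\pi_J$ is positive and $C^3$ near $\theta_0$.
\item[(A3)] For each of the two priors, the posterior is almost surely proper,
and the integrand $d(\omega)$ of the loss (\ref{eq:loss}) satisfies
$E\int d(\omega)^4\rmd\omega=O(n^C)$ for some $C$.
\end{itemize}
In the full ARMA$(p,q)$ model, (A1) holds at every identifiable point.
Condition (A3) serves only to discard the tails. It is automatic for proper
priors when $S$ is bounded above and away from zero on $\Theta$. Appendix B
verifies it for the usual improper priors, and shows that
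Eq.~(\ref{eq:main}) has no meaning without some condition of this kind.

Let $U$ be a small closed ball centred at $\theta_0$. For a random function
$\Phi$ on $U$, or a statistic, we write $\Phi=O_*(n^{-s})$ if
\[
 |\Phi(\theta)|\le n^{-s}\,\xi_n\,(1+\sqrt n\,|t|)^C\qquad(\theta\in U)
\]
for a constant $C$ and random variables $\xi_n\ge0$ with
$\sup_nE[\xi_n^r]<\infty$ for every $r$. For instance, $t=O_*(n^{-1/2})$.
These orders add and multiply in the usual way, and a statistic of order
$O_*(n^{-s})$ has expectation $O(n^{-s})$. All bounds below are uniform in
$\omega$.

\subsection{Concentration of the posterior density}

\heading{Lemma 1}
(a) Let $\partial^\alpha l$ be a derivative of positive order. Then
$\sup_U|E[\partial^\alpha l]|=O(n)$ and
$\sup_U|\partial^\alpha l-E[\partial^\alpha l]|=O_*(n^{1/2})$.\\
(b) Let $I_{ij}(\theta):=E_\theta[\partial_il\,\partial_jl]
=-E_\theta[\partial_i\partial_jl]$. Then $I_{ij}-ng_{ij}$ and its first
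derivatives are bounded on $U$, uniformly in $n$.
\medskip

These standard facts are proved in Appendix A.

\heading{Lemma 2}
Let $U$ be small enough, and take a positive continuous prior $f$ on $U$.
If $\Phi=O_*(n^{-s})$, then the posterior mean of $\Phi$ is $O_*(n^{-s})$.

\heading{Proof}
Put $u:=\sqrt n\,t$ and $\xi:=1+n^{-1/2}\sup_U|\partial l-E[\partial l]|$, so
that $\xi=O_*(1)$. At $\theta_0$ the function $E[l]$ has gradient zero and
Hessian $-ng_{ij}+O(1)$, and its third derivatives are $O(n)$. Hence, on a small
ball $U$ and for some $c>0$,
\[
 -C|u|^2-\xi|u|\le l(\theta)-l(\theta_0)\le-2c|u|^2+\xi|u| .
\]
Integrating the lower bound over $|u|\le1/\xi$ gives, for some $c'>0$,
\begin{equation}
 \int_Ue^{l(\theta)-l(\theta_0)}f\,\rmd\theta\ge c'(\sqrt n\,\xi)^{-k}.
 \label{eq:lower}
\end{equation}
For $|u|\ge\xi/c$ the upper bound is at most $-c|u|^2$. The posterior mean of
$|u|^r$ is therefore at most $(\xi/c)^r+C_r\xi^k=O_*(1)$.
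\finish

\heading{Lemma 3}
Restricting the prior $\pi_J$ or $f$ to $U$ changes its risk by $O(n^{-3})$.
\medskip

The proof is in Appendix B. In Sections III and IV both priors are restricted
to $U$. We write $\av{\cdot}$ and $\Cov$ for the mean and covariance under the
Jeffreys posterior, whose density on $U$ is proportional to $e^l\pi_J$.

\section{Asymptotic Expansion of the Spectral Density}

\subsection{Integration by parts}

For a smooth function $\phi$ supported in the interior of $U$, define
\[
 \phi^*:=\phi+\frac1n(\nabla\phi\cdot\nabla l+\Delta\phi).
\]

\heading{Lemma 4}
For two such functions $\phi$ and $\psi$, we have $\av\phi=\av{\phi^*}$ and
\begin{equation}
 n\,\Cov(\phi,\psi)=\av{\nabla\phi\cdot\nabla\psi}
 +\av{\nabla\phi^*\cdot\nabla\psi}+n\,\Cov(\phi^*,\psi^*). \label{eq:cov}
\end{equation}

\heading{Proof}
Since $n(\phi^*-\phi)e^l\pi_J=\partial_i(e^l\pi_Jg^{ij}\partial_j\phi)$,
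integration by parts gives
$n\av{(\phi-\phi^*)\Psi}=\av{\nabla\phi\cdot\nabla\Psi}$ for every smooth
$\Psi$. The choice $\Psi=1$ gives the first claim, and so
\[
 n\,\Cov(\phi,\Psi)=\av{\nabla\phi\cdot\nabla\Psi}+n\,\Cov(\phi^*,\Psi).
\]
Apply this to the pair $(\phi,\psi)$ and then to the pair $(\psi,\phi^*)$.
\finish

\subsection{Posterior mean and posterior covariance}

From here on, a function of $\theta$ written without its argument and outside
$\av\cdot$ or $\Cov$ is evaluated at $\theta_0$ in all expansions. Put
$\delta^i:=n^{-1}g^{ij}\partial_jl$. By Lemma 1,
\begin{equation}
 \delta^i=O_*(n^{-1/2}),\qquad E[\delta^i]=0,\qquad
 E[\delta^i\delta^j]=n^{-1}g^{ij}+O(n^{-2}). \label{eq:delta}
\end{equation}
We say that a statistic $Y$ \textit{tracks} a function $y$ if
\[
 Y=y+O_*(n^{-1/2})\quad\mbox{and}\quad E[Y\partial_jl]=\partial_jy+O(n^{-1/2}).
\]
Tracking is preserved by products, and by reciprocals of statistics bounded
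below by a positive constant. To see this, multiply
\[
 Y_1Y_2=y_1Y_2+y_2Y_1-y_1y_2+O_*(n^{-1}),\qquad
 1/Y=2/y-Y/y^2+O_*(n^{-1})
\]
by $\partial_jl$, which is $O_*(n^{1/2})$ and has mean zero, and take
expectations.

\heading{Lemma 5}
The following hold uniformly for $\phi,\psi$ in a bounded subset of $C^3(U)$.\\
(a) $\av\phi=\phi+\delta^i\partial_i\phi+O_*(n^{-1})$, and $\av\phi$ tracks
$\phi$.\\
(b) $n\,\Cov(\phi,\psi)$ tracks $\nabla\phi\cdot\nabla\psi$.\\
(c) $E[\av\phi]=\phi+n^{-1}\Delta\phi+O(n^{-3/2})$.

\heading{Proof}
By Lemma 2, changing $\phi$ by $O(|t|^3)$ changes $\av\phi$ by $O_*(n^{-3/2})$
and $n\,\Cov(\phi,\psi)$ by $O_*(n^{-1})$. Neither change affects the claims.
So we may replace $\phi$ and $\psi$ by their quadratic Taylor polynomials times
a fixed smooth cutoff, equal to $1$ near $\theta_0$ and supported in the
interior of $U$. Then Lemma 4 applies. These functions form a
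finite-dimensional space, which gives the uniformity.

Put $A_i:=\partial_i\phi^*(\theta_0)$ and
$B_{ij}:=E[\partial_i\partial_j\phi^*(\theta_0)]$. The score has mean zero, so
for every $\theta\in U$
\[
 E_\theta[\partial_i\phi^*(\theta)]
 =\frac1n\left\{(ng_{ij}-I_{ij})\,g^{jm}\partial_m\phi
 +\partial_i\Delta\phi\right\}(\theta).
\]
By Lemma 1(b), the right side and its first derivatives are $O(n^{-1})$.
Evaluating at $\theta_0$ gives $E[A_i]=O(n^{-1})$. Differentiating the Gaussian
integral on the left at $\theta_0$ gives the key identity
\begin{equation}
 E[A_i\,\partial_jl]+B_{ij}=O(n^{-1}). \label{eq:key}
\end{equation}
By Lemma 1(a), each derivative of $\phi^*$ has bounded expectation and differs
from it by $O_*(n^{-1/2})$, uniformly on $U$. Thus $A_i=O_*(n^{-1/2})$ and
$B_{ij}=O(1)$, and Taylor's formula gives
\begin{align}
 \phi^*(\theta)&=\phi^*(\theta_0)+A_it^i+\tfrac12B_{ij}t^it^j+O_*(n^{-3/2}),
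 \label{eq:T0}\\
 \partial_i\phi^*(\theta)&=A_i+B_{ij}t^j+O_*(n^{-1}). \label{eq:T1}
\end{align}
In particular $\phi^*(\theta)=\phi^*(\theta_0)+O_*(n^{-1})$: the corrected
function is almost constant.

(a) We have $\av\phi=\av{\phi^*}=\phi^*(\theta_0)+O_*(n^{-1})$, which is the
stated expansion. Tracking follows from Eq.~(\ref{eq:delta}). As a special case,
$\av{t^i}=\delta^i+O_*(n^{-1})$.

(b) Consider the three terms on the right of Eq.~(\ref{eq:cov}). The first
tracks $\nabla\phi\cdot\nabla\psi$ by (a). The third is $O_*(n^{-1})$, because
$\phi^*$ and $\psi^*$ are both almost constant. By Eq.~(\ref{eq:T1}), the second
is
\[
 (A_i+B_{ij}\delta^j)\,g^{im}\partial_m\psi+O_*(n^{-1}),
\]
and $A_i+B_{ij}\delta^j$ tracks the zero function by Eqs.~(\ref{eq:delta}) and
(\ref{eq:key}).

(c) By (a) and (b),
$\av{t^it^j}=\delta^i\delta^j+n^{-1}g^{ij}+O_*(n^{-3/2})$, which has expectation
$2n^{-1}g^{ij}+O(n^{-3/2})$. Averaging Eq.~(\ref{eq:T0}) therefore gives
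\[
 E[\av\phi]=E[\phi^*(\theta_0)]
 +\frac1n\,g^{ij}\bigl(E[A_i\partial_jl]+B_{ij}\bigr)+O(n^{-3/2}).
\]
The first term equals $\phi+n^{-1}\Delta\phi$, and the second is $O(n^{-2})$ by
Eq.~(\ref{eq:key}).
\finish

\subsection{The two Bayesian spectral densities}

We have $S_{\pi_J}=\av S$ and $S_f=\av{hS}/\av h$. Therefore
\begin{equation}
 V:=\frac1{S_{\pi_J}}-\frac1{S_f}=\frac{\Cov(h,S)}{\av S\av{hS}}. \label{eq:V}
\end{equation}
On $U$, both $h$ and $S$ lie between positive constants. By Lemma 5(a) and (b),
\begin{equation}
 nV\ \mbox{ tracks the function }\ W:=\frac{\nabla\log h\cdot\nabla S}{S^2}.
 \label{eq:W}
\end{equation}

\section{Asymptotic Expansion of the Expectation of the KL-divergence}

The ratio $S_{\pi_J}/S_f=1-S_{\pi_J}V$ lies between positive constants, and
$V=O_*(n^{-1})$. Hence
\begin{align}
 D(S_0\|S_{\pi_J})-D(S_0\|S_f)
 &=\int\dw\left\{S_0V+\log(1-S_{\pi_J}V)\right\}\nonumber\\
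 &=-\int\dw\left\{(S_{\pi_J}-S_0)V+\frac12(S_{\pi_J}V)^2\right\}+O_*(n^{-3}).
 \label{eq:diff}
\end{align}
Both terms are evaluated with one relation, which holds at every $\theta\in U$
by the definition of the metric:
\begin{equation}
 \int\dw\,W\,\partial_jS=\partial_j\log h. \label{eq:dual}
\end{equation}

\subsection{Evaluation of the quadratic term}

By (\ref{eq:W}), $n^2E[(S_{\pi_J}V)^2]=S^2W^2+O(n^{-1/2})$. By
Eq.~(\ref{eq:dual}),
\[
 \int\dw\,S^2W^2=\int\dw\,W\,\nabla S\cdot\nabla\log h=|\nabla\log h|^2 .
\]

\subsection{Evaluation of the linear term}

Split $nV$ into $W$ and $nV-W=O_*(n^{-1/2})$. For the first part use
Lemma 5(c), and for the second use Lemma 5(a) and (\ref{eq:W}). This gives
\begin{align*}
 n^2E[(S_{\pi_J}-S_0)V]
 &=nW\,E[S_{\pi_J}-S_0]+g^{ij}\partial_iS\,E[(nV-W)\partial_jl]+O(n^{-1/2})\\
 &=W\Delta S+\nabla W\cdot\nabla S+O(n^{-1/2}).
\end{align*}
The main term is the divergence of $W\nabla S$. By Eq.~(\ref{eq:dual}),
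\[
 \int\dw\,(W\Delta S+\nabla W\cdot\nabla S)
 =\frac1{\pi_J}\partial_i\left(\pi_Jg^{ij}\int\dw\,W\partial_jS\right)
 =\Delta\log h .
\]

\subsection{Asymptotic expansion of the risk difference}

Insert these two values in the expectation of Eq.~(\ref{eq:diff}), and remove
the restriction to $U$ by Lemma 3. We have proved the following.

\heading{Proposition 1}
Under (A1)--(A3), with $f=h\pi_J$,
\[
 R(\pi_J)-R(f)=-\frac1{n^2}\left\{\Delta\log h+\frac12|\nabla\log h|^2\right\}
 +O(n^{-5/2}).
\]

If $h$ is only $C^2$, the same formula holds with remainder $o(n^{-2})$.
Indeed, Lemmas 2 and 3 need only continuity of $h$. Let $h_2$ be the quadratic
Taylor polynomial of $h$, which is positive on $U$ if $U$ is small. For every
$\eps>0$ we have $|h-h_2|\le\eps|t|^2+C_\eps|t|^3$ on $U$. Replacing $h$ by
$h_2$ in Eq.~(\ref{eq:V}) changes $nV$ by
$\eps\,O_*(n^{-1/2})+C_\eps O_*(n^{-1})$. It therefore changes the expectation
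of Eq.~(\ref{eq:diff}) by $\eps\,O(n^{-2})+C_\eps O(n^{-5/2})$, and $\eps$ is
arbitrary.

\section{Comparison between $S_{\pi_J}$ and $S_f$}

Since $\Delta\log h=\Delta h/h-|\nabla\log h|^2$, Proposition 1 is exactly
Eq.~(\ref{eq:main}). When $\Delta h\le0$, both terms in its braces are
nonnegative. This proves the theorem of Tanaka and Komaki.

\heading{Theorem 1}
In the ARMA model, let $h>0$ be a $C^2$ function with $\Delta h\le0$, and let
$\pi_H:=h\pi_J$. At every $\theta_0$ where (A1) and (A3) hold,
\[
 \lim_{n\to\infty}n^2\{R(\pi_J)-R(\pi_H)\}
 =\frac12|\nabla\log h|^2-\frac{\Delta h}{h}\ \ge\ 0 .
\]
The limit is positive unless both $\nabla h$ and $\Delta h$ vanish at
$\theta_0$. If $h$ is $C^3$, the error in the limit is $O(n^{-1/2})$. Thus, for
nonconstant $h$, the estimator $S_{\pi_H}$ improves on $S_{\pi_J}$ at the second
order.

\section{Summary}

The difference between two Bayesian spectral densities is governed by a
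posterior covariance. To find the risk difference, it is enough to know the
leading term of this covariance, its correlation with the score, and the bias of
the posterior mean. All three follow from integration by parts and
Eq.~(\ref{eq:key}). The last two combine into a divergence, which accounts for
the Laplace-Beltrami operator in the result.

The rational form of $S$ is used only in Lemma 3. For priors restricted to $U$,
the proof applies to any smooth family of positive smooth spectral densities
with a nondegenerate Fisher metric.

\appendix

\section{Estimates for the Log Likelihood}

\subsection{Trace formula}

For a smooth periodic function $s$ with Fourier coefficients $\hat s_j$, let
$T_n(s):=(\hat s_{\mu-\nu})_{\mu,\nu=1}^n$. Then $\Sigma_n=T_n(S)$. In operator
norm, $\|T_n(s)\|\le\sup|s|$, and $\|T_n(s)^{-1}\|\le1/\inf s$ when $s>0$.

The matrix $T_n(e^{ij\omega})T_n(e^{im\omega})-T_n(e^{i(j+m)\omega})$ has at
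most $|j|$ nonzero entries, each equal to $-1$. So the trace norm of
$T_n(s)T_n(w)-T_n(sw)$ is at most $\sum_j|j\hat s_j|\sum_m|\hat w_m|$, for all
$n$. It follows that
$T_n(s)^{-1}-T_n(1/s)=T_n(s)^{-1}\{T_n(1)-T_n(s)T_n(1/s)\}$ also has bounded
trace norm. Combining the factors one at a time, we get
\begin{equation}
 \Tr\prod_{j}T_n(s_j)^{e_j}
 =n\int_{-\pi}^{\pi}\frac{\rmd\omega}{2\pi}\prod_js_j^{e_j}+O(1),
 \qquad e_j=\pm1, \label{eq:trace}
\end{equation}
for any fixed number of factors, with $s_j>0$ whenever $e_j=-1$. This classical
formula holds uniformly over compact smooth families of functions.

Now $I_{ij}=\frac12\Tr(\Sigma_n^{-1}\partial_i\Sigma_n\Sigma_n^{-1}
\partial_j\Sigma_n)$, and its derivatives are sums of traces of the same form.
Thus Eq.~(\ref{eq:trace}) gives Lemma 1(b).

\subsection{Moment formula}

Let $M(z)$ be a symmetric $n\times n$ matrix depending smoothly on $z$ in a
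fixed closed ball. Suppose that $M$ and its first derivatives are bounded in
operator norm, uniformly in $n$. Then
\begin{equation}
 \sup_z|Z(z)|=O_*(n^{1/2}),\qquad Z(z):=X'M(z)X-E[X'M(z)X]. \label{eq:quad}
\end{equation}
Indeed, for fixed $z$, each of $Z$ and its first derivatives has the form
$\sum_{j=1}^n\lambda_j(\zeta_j^2-1)$, with bounded $\lambda_j$ and independent
standard normal $\zeta_j$. Its moment of even order $r$ is $O(n^{r/2})$. For $r$
larger than the dimension of the ball, Sobolev's inequality states that
$\sup|Z|^r\le C\int(|Z|^r+|\partial Z|^r)\rmd z$. Taking expectations gives
Eq.~(\ref{eq:quad}).

Each derivative of $l=-\frac12X'\Sigma_n^{-1}X-\frac12\log\det(2\pi\Sigma_n)$ is
such a quadratic form plus the trace of a nonrandom matrix of bounded norm. This
proves Lemma 1(a).

\section{Tails of the Posterior Distribution}

\subsection{Proof of Lemma 3}

Let $f$ stand for either prior. Call an event negligible if its probability is
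$O(n^{-r})$ for every $r$. By Markov's inequality, a statistic of order
$O_*(n^{1/2})$ exceeds a fixed positive multiple of $n$ only on a negligible
event.

By (A3), we can fix a sample $\bar x$ of some size $m$ such that
$w(\theta):=p_m(\bar x|\theta)$ satisfies
\[
 \int wf\,\rmd\theta<\infty,\qquad
 \int\log^4(1+\bar S)\,\rmd\omega<\infty,\qquad
 \mbox{where }\ \bar S:=\int Swf\,\rmd\theta .
\]
We claim that, for some $c>0$ and outside a negligible event,
\begin{equation}
 p_n(X|\theta)\le e^{-cn}\,w(\theta)\int_Up_n(X|\theta')f(\theta')\,\rmd\theta'
 \qquad\mbox{for all }\theta\notin U. \label{eq:tail}
\end{equation}

Suppose that Eq.~(\ref{eq:tail}) holds, and let $\tilde S$ be the estimator for
the restricted prior. Then $S_f=(\tilde S+\beta)/(1+\rho)$, with
$0\le\beta\le e^{-cn}\bar S$ and $0\le\rho\le Ce^{-cn}$. Since $\tilde S$ lies
between positive constants, the two losses differ by at most
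$C\rho+C\int\log(1+e^{-cn}\bar S)\,\rmd\omega$. This is $O(n^{-3})$, because
separating the cases $\bar S\le e^{cn/2}$ and $\bar S>e^{cn/2}$ gives
\[
 \log(1+e^{-cn}\bar S)\le e^{-cn/2}+\{2/(cn)\}^3\log^4(1+\bar S).
\]
The negligible event contributes $O(n^{-3})$ to both risks, by H\"older's
inequality and (A3). It remains to prove Eq.~(\ref{eq:tail}).

\textit{Upper bound for the likelihood.}
The pairs $(a,b)$ lie in the compact set $K$ of pairs with $a(0)=b(0)=1$ and no
zeros in the open unit disc. On the circle $|a|\le2^p$, and $T_m(|b|^2)$ is
positive definite throughout $K$. Hence
$\bar x'\Sigma_m^{-1}\bar x\le C/\sigma^2$. The ratios
$\det\Sigma_{j+1}/\det\Sigma_j$ are one-step prediction variances, which
decrease to the innovation variance $\sigma^2$~\cite{BD}. With
$Q:=\sigma^2X'\Sigma_n^{-1}X$, it follows that
\begin{equation}
 p_n(X|\theta)\le w(\theta)\,(2\pi\sigma^2)^{-(n-m)/2}
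 \exp\{-(Q-C)/(2\sigma^2)\}. \label{eq:up}
\end{equation}
Let $Y=HX\in\R^{n-p}$ be the result of applying the filter $a$ to $X$. Then
$H\Sigma_nH'=\sigma^2T_{n-p}(|b|^2)$, and
$\Sigma_n^{-1}\ge H'(H\Sigma_nH')^{-1}H$. So, for fixed $0<\eps\le1/2$,
\[
 Q\ge Y'T_{n-p}(|b|^2+\eps)^{-1}Y=nv_\eps+O_*(n^{1/2}),\qquad
 v_\eps:=\int\frac{\rmd\omega}{2\pi}\frac{|a|^2S_0}{|b|^2+\eps}.
\]
The equality holds uniformly on $K$ by Eqs.~(\ref{eq:trace}) and
(\ref{eq:quad}), and $\min_Kv_\eps>0$. Outside a negligible event,
Eq.~(\ref{eq:up}) therefore gives, for all $\theta$,
\begin{equation}
 p_n(X|\theta)\le w(\theta)\,e^{-(n-m)F_\eps/2},\qquad
 F_\eps:=\log(2\pi\sigma^2)+(1-\eps)v_\eps/\sigma^2. \label{eq:F}
\end{equation}

\textit{Choice of $\eps$.}
As $\eps\downarrow0$, $F_\eps$ increases to $F_0$. The rational function
$ab_0/(a_0b)$ is analytic in the open disc and equals $1$ at the origin. By
Parseval's identity, $\sigma_0^2\le v_0\le\infty$, and $v_0=\sigma_0^2$ only if
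$ab_0=a_0b$. Hence $F_0\ge\kappa:=\log(2\pi\sigma_0^2)+1$, with equality only if
also $\sigma=\sigma_0$. By (A1), $F_0>\kappa$ on the closure $G$ of
$\{(a,b,\sigma):\theta\notin U\}$ in $K\times(0,\infty)$.

The sets $G\cap\{F_\eps\le\kappa+\eps\}$ are compact, since $F_\eps\to\infty$
uniformly on $K$ as $\sigma\to0$ or $\infty$. They decrease as
$\eps\downarrow0$ and have empty intersection. So we can fix $\eps$ with
$F_\eps>\kappa+\eps$ on $G$.

\textit{Lower bound for the integral.}
We have $\log\det\Sigma_n(\theta_0)=n\log\sigma_0^2+o(n)$, and so
$-2l(\theta_0)=n\kappa+o(n)+O_*(n^{1/2})$. By Eq.~(\ref{eq:lower}), the integral
in Eq.~(\ref{eq:tail}) is at least $e^{-n(\kappa+\eps/2)/2}$ outside a
negligible event. Together with Eq.~(\ref{eq:F}), this gives
Eq.~(\ref{eq:tail}) with $c=\eps/5$.
\finish

\subsection{Remarks on condition (A3)}

Suppose that the zeros of $a$ and $b$ stay at a positive distance from the unit
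circle, while $\sigma$ ranges over $(0,\infty)$. Let the prior be
$\sigma^\gamma\rmd\sigma$ times a finite measure in $(a,b)$. The improper
Jeffreys prior has this form with $\gamma=-1$. Given $(a,b)$, the posterior mean
of $\sigma^2$ is $Q/(n-\gamma-3)$. Moreover $Q/|X|^2$ and $S/\sigma^2$ lie
between positive constants. Thus $S_f$ is within constant factors of $|X|^2/n$,
and $E\int d^4\,\rmd\omega$ is bounded. The same holds for every prior within
constant factors of such a prior.

Some global condition is unavoidable. On the whole invertibility region of the
MA(2) model, with $b(z)=1+b_1z+b_2z^2$ and $\sigma$ known,
\[
 \pi_J\propto(1-b_2)^{-1}\{(1+b_2)^2-b_1^2\}^{-1/2}.
\]
The likelihood extends to a positive continuous function on the edge $b_2=1$.
So the Jeffreys posterior is improper for every sample, and $R(\pi_J)$ is
undefined unless $\Theta$ is restricted.

\begin{thebibliography}{99}

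\bibitem{Ait} J.~Aitchison, Goodness of prediction fit,
Biometrika \textbf{62}, 547 (1975).

\bibitem{K06} F.~Komaki, Shrinkage priors for Bayesian prediction,
Ann. Statist. \textbf{34}, 808 (2006).

\bibitem{H98} J.~A.~Hartigan, The maximum likelihood prior,
Ann. Statist. \textbf{26}, 2083 (1998).

\bibitem{TK} F.~Tanaka and F.~Komaki, Asymptotic expansion of the risk
difference of the Bayesian spectral density in the ARMA model,
arXiv:math/0510558 (2005). A journal version appeared in Sankhy\=a A \textbf{73}
(2011); our comments refer to the arXiv version.

\bibitem{OK} H.~Oda and F.~Komaki, Shrinkage priors on complex-valued
circular-symmetric autoregressive processes, arXiv:2004.02389 (2020).

\bibitem{K99} F.~Komaki, An estimating method for parametric spectral densities
of Gaussian time series, J. Time Ser. Anal. \textbf{20}, 31 (1999).

\bibitem{Wo} M.~Woodroofe, Integrable expansions for posterior distributions for
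one-parameter exponential families, Statist. Sinica \textbf{2}, 91 (1992).

\bibitem{We} R.~C.~Weng, A Bayesian Edgeworth expansion by Stein's identity,
Bayesian Anal. \textbf{5}, 741 (2010).

\bibitem{AC} R.~Assaraf and M.~Caffarel, Zero-variance principle for Monte Carlo
algorithms, Phys. Rev. Lett. \textbf{83}, 4682 (1999).

\bibitem{MSI} A.~Mira, R.~Solgi and D.~Imparato, Zero variance Markov chain
Monte Carlo for Bayesian estimators, Stat. Comput. \textbf{23}, 653 (2013).

\bibitem{Ya} S.~Yano, Invariant measures as estimators: second-order stochastic
expansions and bias reduction, arXiv:2609.39355 (2026).

\bibitem{H65} J.~A.~Hartigan, The asymptotically unbiased prior distribution,
Ann. Math. Statist. \textbf{36}, 1137 (1965).

\bibitem{SMK} M.~Sakai, T.~Matsuda and T.~Kubokawa, Priors for second-order
unbiased Bayes estimators, arXiv:2412.19187.

\bibitem{IH} I.~A.~Ibragimov and R.~Z.~Has'minskii, \textit{Statistical
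Estimation: Asymptotic Theory} (Springer, New York, 1981).

\bibitem{Ha} E.~J.~Hannan, The asymptotic theory of linear time-series models,
J. Appl. Probab. \textbf{10}, 130 (1973).

\bibitem{BD} P.~J.~Brockwell and R.~A.~Davis, \textit{Time Series: Theory and
Methods}, 2nd ed. (Springer, New York, 1991).

\end{thebibliography}

\end{document}
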